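\documentclass[aps, pra, reprint, nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{physics}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\Zq}{\mathbb{Z}_q}
\newcommand{\bits}[1]{\{0,1\}^{#1}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\Ins}{\mathsf{Ins}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Row-by-Row Process Tomography Beyond the Clifford Group:\\ Lattice Hardness Without the Inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Low's algorithm learns a gate $U$ in the Clifford hierarchy one row $UPU^\dagger$ at a time, using queries to $U$ and $U^\dagger$. Learning a row requires a promise about that row alone. Skaras and Ginsparg removed $U^\dagger$ for Clifford gates and asked about higher levels. We show that, under standard lattice assumptions, row learning cannot be made both efficient and inverse-free at the next level. Suppose only that $UX_1U^\dagger$ is an $n$-qubit Clifford unitary. With $U^\dagger$, it can be learned in polynomial time from $\mathcal{O}(n)$ queries. Without $U^\dagger$, we prove that $\Theta(n^2)$ queries are necessary and sufficient, but that a polynomial-time learner would yield a polynomial-time quantum algorithm for approximating worst-case lattice problems within a polynomial factor. This remains true if $U$ obeys the third-level condition for every Pauli supported outside a set of $n^\delta$ qubits, for any fixed $\delta>0$. We also show that a row which is exactly a Pauli is easy to learn without $U^\dagger$, whereas finding the Pauli within a small constant distance of a row is at least as hard as learning parity with noise. These results concern partial promises and do not imply hardness when $U$ itself lies in a fixed level of the hierarchy.
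\end{abstract}

\maketitle

\section{Introduction}

A unitary $U$ is determined, up to phase, by the operators $UPU^\dagger$ as $P$ runs over the single-qubit Paulis. We call these operators its \emph{rows}, as in a stabilizer tableau. Low \cite{low} learned gates at every level of the Clifford hierarchy \cite{gc} by implementing each row with one query to $U$ and one to $U^\dagger$, and then learning it as a gate of the level below. Related reductions underlie recent algorithms for other structured circuits \cite{gl}. A useful feature of this method is that it is local. To learn one row, one needs a promise about that row and nothing else.

An experiment often cannot run its unknown process backwards. For Clifford unitaries, Skaras and Ginsparg \cite{sg} showed that this costs nothing asymptotically. Their Twin circuit applies $U$ to both halves of a Bell state and identifies a Clifford with $4n+3$ forward queries. Their method also tolerates a constant perturbation of $U$. They left open whether it extends to higher levels. Forward-only algorithms are known for several other families specified by a promise on the whole gate \cite{laicheng,haug,aguilar}.

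In this work we ask whether the basic step, learning a single row, can be carried out without the inverse. Table~\ref{tab:summary} gives the answers. If the row is a Pauli, the Twin circuit finds it efficiently, whatever $U$ does elsewhere. Our main result is that this fails as soon as the row is a Clifford, as it is for third-level gates. Forward queries still identify the row, and $\Theta(n^2)$ of them are necessary and sufficient. Doing so in polynomial time, however, would solve the learning with errors (LWE) problem at some polynomial modulus-to-noise ratio. The conclusion holds even if the third-level condition is dropped on only $n^\delta$ input qubits. We also show that robustness is lost: finding the Pauli close to a row is at least as hard as learning parity with noise (LPN).

\begin{table}[b]
\caption{Cost of learning one row $UPU^\dagger$ of an otherwise arbitrary $n$-qubit unitary with constant success probability. The algorithms that use $U^\dagger$ run in polynomial time and follow from refs.~\cite{low,sg}. ``Near a Pauli'' means within a fixed distance $0<\epsilon<1/\sqrt2$.}
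\label{tab:summary}
\begin{ruledtabular}
\begin{tabular}{lccc}
Promise & Queries & Queries & Time\\
on the row & with $U^\dagger$ & without $U^\dagger$ & without $U^\dagger$\\
\hline
Pauli & $\mathcal{O}(1)$ & $\mathcal{O}(n)$ & polynomial\\
Near a Pauli & $\mathcal{O}(1)$ & $\mathcal{O}(n)$ & LPN-hard\\
Clifford & $\mathcal{O}(n)$ & $\Theta(n^2)$ & LWE-hard\\
\end{tabular}
\end{ruledtabular}
\end{table}

The inverse is known to reduce the \emph{number of queries} for several tasks, sometimes exponentially \cite{csm,shh,tw,arihara}. The separation here is of a different kind. Polynomially many forward queries contain the answer, and the obstacle is the time needed to extract it.

The closest earlier hardness results concern copies of states. Kawachi \emph{et al.}\ \cite{kkny} based the hardness of distinguishing states with a hidden involution on graph automorphism, and Gheorghiu \emph{et al.}\ \cite{gjmm} related state isomorphism problems to graph isomorphism. Regev \cite{regev04} and Brakerski \emph{et al.}\ \cite{bksw} reduced lattice problems to dihedral coset problems, and our rounding of LWE samples follows their idea. LPN has been related to noisy stabilizer learning in ref.~\cite{pqs}. Hardness for states does not by itself give hardness for a unitary oracle, since a learner can choose entangled inputs and feed outputs back in. We must answer such queries without knowing the secret, even though a row of the oracle displays it. We do this by running the path-recording oracle of Ma and Huang \cite{mh} on publicly computable labels in place of the strings it normally records.

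\section{Background}

We write $d=2^n$ and label Hermitian Pauli operators $P^A$ by $A=(\vec a,\vec b)\in\Ftwo^{2n}$, as in ref.~\cite{sg}. Let $[A,B]$ be $0$ if $P^A$ and $P^B$ commute and $1$ otherwise, and let $\nu(A)=\vec a\cdot\vec b$. The Bell states on two $n$-qubit registers satisfy
\begin{equation}
(P^A\otimes P^A)\ket{\Phi^J}=(-1)^{\nu(A)+[A,J]}\ket{\Phi^J}.
\label{eq:bell}
\end{equation}
The Twin-$U$ circuit prepares $\ket{\Phi^J}$, applies $U\otimes U$, and measures in the Bell basis. We denote its outcome by $K$.

The first level of the Clifford hierarchy is the Pauli group with arbitrary phases. A gate is in level $k$ if it conjugates every Pauli into level $k-1$. Thus the second level is the Clifford group, and the rows of a third-level gate are Cliffords. We use the phase-insensitive distance
\[
D(U_1,U_2)=\sqrt{1-\left|\Tr[U_1U_2^\dagger]\right|^2/d^2}.
\]
A Clifford $C$ which is not a multiple of the identity obeys
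\begin{equation}
|\Tr C|\le d/\sqrt2.
\label{eq:gap}
\end{equation}
Indeed, $|\Tr C|^2=\sum_A\Tr[P^ACP^AC^\dagger]/d$ is the sum of a character over the group of labels fixed by $C$. Either that group is proper or the character is nontrivial.

A \emph{forward learner} is a quantum algorithm that may apply $U$ to any $n$ of its qubits, adaptively and with arbitrary quantum memory. It \emph{learns a row} if, for every $U$ satisfying the stated promise, it outputs the tableau of the row with probability at least $2/3$. The overall sign of the row is not required. We may defer all measurements and assume that the number of queries $T$ is fixed.

Our hard instances contain a Haar-random unitary $W$ on $r$ qubits. Put $N=2^r$. A \emph{database} $R$ is a set of pairs $(x,y)$ of $r$-bit strings with distinct second entries, and $\im R$ is the set of those entries. Different databases label orthonormal states. The path-recording isometry is
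\begin{equation}
\Rec\ket{x}\ket{R}=\frac{1}{\sqrt{N-|R|}}\sum_{y\notin\im R}\ket{y}\ket{R\cup\{(x,y)\}}.
\label{eq:rec}
\end{equation}

\begin{lemma}[ref.~\cite{mh}]
Consider any algorithm making $T$ forward queries to $W$. Its output, averaged over Haar-random $W$, is within trace distance $\mathcal{O}(T^2/N)$ of its output when every query is answered by $\Rec$, with a database that starts empty and is finally discarded.
\label{lem:mh}
\end{lemma}

We store a database as a list sorted by second entry. If $u\notin\im R$, the map
\begin{equation}
\Ins:\ \ket{u}\ket{x}\ket{R}\longmapsto\ket{u}\ket{0}\ket{R\cup\{(x,u)\}}
\label{eq:ins}
\end{equation}
has an efficient unitary circuit. One computes the new list, and then erases $x$ and $R$ by looking up $u$ in it. The action of this circuit when $u\in\im R$ will not matter.

In LWE with dimension $\lambda$, modulus $q$ and noise rate $\alpha$, one must find $s\in\Zq^\lambda$ from a uniformly random matrix $A\in\Zq^{M\times\lambda}$ and $b=As+e$. Here $M$ is polynomial in $\lambda$, and the entries of $e$ are independent rounded Gaussians of width $\alpha q$. Regev \cite{regev09} proved that if $\alpha q>2\sqrt\lambda$, then an efficient algorithm for LWE gives an efficient quantum algorithm for approximating the worst-case lattice problems GapSVP and SIVP within a factor $\widetilde{\mathcal{O}}(\lambda/\alpha)$. No such algorithm is known for any polynomial factor.

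In LPN with dimension $r$ and noise rate $\eta$, one must find $s\in\Ftwo^r$ from samples $(y,s\cdot y+e)$, where $y$ is uniform and $e=1$ independently with probability $\eta$ \cite{bkw}.

\section{Learning Clifford Rows}

We first determine what is possible when only queries are counted. We then give the reduction from LWE.

\subsection{Algorithms and query complexity}

The following identity describes the Twin circuit without any assumption on $U$.

\begin{lemma}
Let $V=UP^AU^\dagger$, and run the Twin-$U$ circuit on a uniformly random $J$. Then $K$ is uniform, and for every label $B$,
\begin{equation}
\mathbb{E}\,(-1)^{\nu(A)+[A,J]+\nu(B)+[B,K]}=\left(\frac{\Tr[VP^B]}{d}\right)^2.
\label{eq:corr}
\end{equation}
\label{lem:twin}
\end{lemma}

\begin{proof}
The input is maximally mixed, and hence so is the output. By eq.~(\ref{eq:bell}), the left side equals
\[
d^{-2}\Tr[(P^B\otimes P^B)(U\otimes U)(P^A\otimes P^A)(U^\dagger\otimes U^\dagger)].
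\]
This trace factors over the two registers.
\end{proof}

\begin{theorem}
Let $U$ be an $n$-qubit unitary and let $V=UX_1U^\dagger$.
\begin{enumerate}
\item If $V$ is a Pauli, it can be learned in polynomial time with $\mathcal{O}(n)$ forward queries.
\item If $V$ is a Clifford, it can be learned in polynomial time with $4n+3$ queries to each of $U$ and $U^\dagger$.
\item If $V$ is a Clifford, then $\Theta(n^2)$ forward queries are necessary and sufficient to learn it, with no restriction on time.
\end{enumerate}
\label{thm:query}
\end{theorem}

\begin{proof}
If $V=\pm P^B$, then the exponent in eq.~(\ref{eq:corr}) vanishes on every run. Each run gives a linear equation in the $2n+1$ unknowns $(B,\nu(B))$ with coefficient vector determined by the uniform string $K$. After $2n+3$ runs the solution is unique with probability at least $3/4$. This proves the first claim. The second is Theorem 1 of ref.~\cite{sg} applied to $V$.

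For the upper bound in the third claim, apply $U$ to $(I+X_1)/d$ to obtain $\rho=(I+V)/d$. There are $L=2^{\mathcal{O}(n^2)}$ traceless Hermitian Cliffords $V'$. Take $T$ copies of $\rho$, measure the projectors $((I+V')/2)^{\otimes T}$ in turn, and output the first $V'$ that accepts. On $\rho^{\otimes T}$, the candidate $V$ accepts with certainty. By eq.~(\ref{eq:gap}), any other accepts with probability at most $\beta^T$, where $\beta=(1+1/\sqrt2)/2$. The rejections of wrong candidates therefore move a purification of $\rho^{\otimes T}$ by at most $L\beta^{T/2}$ in norm. Taking $T=\mathcal{O}(n^2)$ makes this small.

For the lower bound, let $r$ be even and let $n=r+1$, adding an idle qubit if necessary. For an involution $h$ of $\bits{r}$, viewed also as a permutation matrix, define
\begin{align}
E_h&=\ketbra{0}{0}\otimes I+\ketbra{1}{1}\otimes h,\nonumber\\
U&=E_h\,(I\otimes W).
\label{eq:hard}
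\end{align}
For every unitary $W$ on $r$ qubits,
\begin{equation}
UX_1U^\dagger=X\otimes h,\qquad UZ_1U^\dagger=Z_1.
\label{eq:rows}
\end{equation}
Take $W$ Haar-random and $h(y,y')=(G^{-1}y',Gy)$, with $G$ uniform among the invertible $r/2\times r/2$ binary matrices. This gives $H\ge2^{r^2/4-2}$ distinct Clifford rows. We may assume $T\le n^2$, so that $T^2\le N/4$ for large $n$.

Replace $W$ by $\Rec$. Let $\ket{\chi_{\vec c,\vec x,\vec y}}$ be the vector obtained from the learner by substituting $\ketbra{c_i,y_i}{c_i,x_i}$ for its $i$th query. It does not depend on $h$. The final state is
\[
\ket{\psi_h}=\kappa\sum\ket{\chi_{\vec c,\vec x,\vec y}}\ket{\{(x_i,h^{c_i}y_i)\}_{i\le T}},
\]
where $\kappa=\prod_{j<T}(N-j)^{-1/2}$ and the sum runs over sequences for which the strings $h^{c_i}y_i$ are distinct. Compare it with
\[
\ket{\psi_*}=\kappa\sum\ket{\chi_{\vec c,\vec x,\vec y}}\ket{\{(c_i,x_i,y_i)\}_{i\le T}},
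\]
where now only the pairs $(c_i,y_i)$ must be distinct. Each step in the construction of $\ket{\psi_*}$ maps distinct basis states to orthogonal vectors of squared norm at most $N/(N-T)$. Hence $\braket{\psi_*}\le(1-T/N)^{-T}\le2$.

We have $\ket{\psi_h}=(I\otimes\Lambda_h)\ket{\psi_*}$, where $\Lambda_h$ replaces each triple $(c,x,y)$ by $(x,h^cy)$ and gives zero if two second entries coincide. Each basis state has at most $2^T$ preimages, so $\norm{\Lambda_h}^2\le2^T$. After discarding the databases, the reduced operators therefore satisfy $\rho_h\le2^T\rho_*$. For any measurement $\{\Pi_h\}$,
\[
\frac1H\sum_h\Tr[\Pi_h\rho_h]\le\frac{2^T}{H}\Tr\rho_*\le\frac{2^{T+1}}{H}.
\]
By Lemma~\ref{lem:mh}, success probability $2/3$ requires $T\ge r^2/4-\mathcal{O}(1)$.
\end{proof}

\subsection{Reduction from lattice problems}

We now show that forward queries to the unitary in eq.~(\ref{eq:hard}) can be answered without knowing $h$. It is enough to have two labeling functions that agree across $h$.

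\begin{lemma}
Let $h$ be an involution of $\bits{r}$. Let $F_0$ and $F_1$ be functions on $\bits{r}$, given by circuits, such that $F_0$ is injective and
\[
F_1(hy)=F_0(y)
\]
for all but a fraction $\epsilon$ of strings $y$. Consider an algorithm making $T\le N$ forward queries to the unitary in eq.~(\ref{eq:hard}), with $W$ Haar-random. Its average output can be reproduced to trace distance
\[
\mathcal{O}\!\left(T\sqrt{\epsilon+T/N}\right)
\]
from the two circuits alone. The additional time is polynomial in $T$, $r$ and the circuit sizes.
\label{lem:labels}
\end{lemma}

\begin{proof}
Replace $W$ by $\Rec$, using Lemma~\ref{lem:mh}. Since $F_0$ is injective, recording $F_0(y)$ in place of $y$ is an isometry on the discarded register and does not change the output. With this convention, the \emph{ideal} query maps $\ket{c,x}\ket{R}$ to
\begin{equation}
\frac{1}{\sqrt{N-|R|}}\sum_{y:\,F_0(y)\notin\im R}\ket{c,h^cy}\ket{R\cup\{(x,F_0(y))\}}.
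\label{eq:ideal}
\end{equation}

The simulator answers a query in four steps.
\begin{enumerate}
\item Prepare $N^{-1/2}\sum_z\ket{z}$ in a fresh register.
\item Compute $u=F_c(z)$, controlled on the qubit $c$.
\item Apply $\Ins$, moving $x$ into the database under the label $u$.
\item Uncompute $u$ from $(c,z)$, and return these two registers as the output of the query.
\end{enumerate}
Steps 2--4 form a unitary controlled on $(c,z)$.

Suppose first that $F_1=F_0\circ h$ exactly. Consider any ideal state after $j$ queries, on which $|R|=j$. For each basis value of $c$ and $R$, exactly $j$ strings $z$ have $F_c(z)\in\im R$. The corresponding part of the state after step 1 has norm $\sqrt{j/N}$. On the remaining part, substitute $z=h^cy$. Steps 2--4 then produce eq.~(\ref{eq:ideal}) multiplied by $\sqrt{1-j/N}$, with all work registers clean. The simulated and ideal queries thus differ by at most $2\sqrt{j/N}$ in norm.

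For the actual $F_1$, the controlled unitary changes only on a fraction $\epsilon$ of the strings $z$. The register $z$ starts in a uniform superposition, unentangled with the rest, so this adds at most $2\sqrt\epsilon$. Summing over the $T$ queries proves the bound, which also absorbs the error in Lemma~\ref{lem:mh}.
\end{proof}

Next we arrange for $h$ to permute qubits, so that the row in eq.~(\ref{eq:rows}) is a Clifford. Let $\mathcal{G}$ be a group of permutations of $m$ points, given by generators. An \emph{$\epsilon$-approximate hidden shift} consists of two injective functions $f_0,f_1$ on $\mathcal{G}$ and an unknown $\sigma\in\mathcal{G}$ such that
\[
f_1(g\sigma)=f_0(g)
\]
for all but a fraction $\epsilon$ of the elements $g$.

\begin{lemma}
Suppose a forward learner for Clifford rows uses at most $n^c$ queries and time $\tau(n)$, for a constant $c$. Given circuits of size $\poly(m)$ for an $\epsilon$-approximate hidden shift, one can find $\sigma$ with probability at least
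\[
2/3-\mathcal{O}(n^c\sqrt\epsilon)-o(1)
\]
in time $\tau(n)+\poly(m)$, where $n=\mathcal{O}(m\log^2m)$. The learner need only work on unitaries of the form~(\ref{eq:hard}) in which $h$ is a product of disjoint SWAP gates.
\label{lem:shift}
\end{lemma}

\begin{proof}
Let $\ell=\lceil\log_2^2m\rceil$, and consider strings $y=(y_1,\ldots,y_m)$ made of $m$ blocks of $\ell$ bits. The group acts on the right by $(y\cdot g)_i=y_{g(i)}$. Call $y$ \emph{good} if its blocks are distinct. A uniform string fails to be good with probability at most $m^22^{-\ell}$, which is smaller than any inverse polynomial in $m$.

The action on good strings is free. Each good string can therefore be written uniquely as
\[
y=\omega(y)\cdot\gamma(y),
\]
where $\omega(y)$ is the lexicographically least string in its orbit and $\gamma(y)\in\mathcal{G}$. Both are computable in polynomial time by minimizing one position after another along a stabilizer chain \cite{seress}. For the symmetric group this is sorting. For a product of cyclic groups on disjoint cycles, it rotates each cycle until its least block comes first. Moreover,
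\[
\omega(y\cdot\sigma)=\omega(y),\qquad\gamma(y\cdot\sigma)=\gamma(y)\sigma,
\]
and $\gamma(y)$ is uniform when $y$ is a uniform good string.

For $i=0,1$, set $\phi_i(y)=(\omega(y),f_i(\gamma(y)))$ if $y$ is good, and $\phi_i(y)=(\perp,y)$ otherwise. These functions are injective. They satisfy $\phi_1(y\cdot\sigma)=\phi_0(y)$ for all but a fraction $\epsilon'=\epsilon+m^22^{-\ell}$ of strings.

On pairs of strings, so that $r=2m\ell$, define
\begin{align*}
h(y,y')&=(y'\cdot\sigma^{-1},\ y\cdot\sigma),\\
F_0(y,y')&=(\phi_0(y),\ \phi_1(y')),\\
F_1(y,y')&=(\phi_1(y'),\ \phi_0(y)).
\end{align*}
The map $h$ is an involution that swaps each qubit of the first half with a qubit of the second. The function $F_0$ is injective, and
\[
F_1(h(y,y'))=(\phi_1(y\cdot\sigma),\ \phi_0(y'\cdot\sigma^{-1}))
\]
equals $F_0(y,y')$ except on a fraction $2\epsilon'$ of pairs. Neither $F_0$ nor $F_1$ requires knowledge of $\sigma$.

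Run the learner on $n=r+1$ qubits with the simulator of Lemma~\ref{lem:labels}. For every $W$, the row $X\otimes h$ is a Clifford, and the learner would find it with probability at least $2/3$. The simulation lowers this probability by at most $\mathcal{O}(n^c\sqrt\epsilon)+o(1)$. The tableau of $X\otimes h$ lists which qubits are swapped, and so reveals $\sigma$.
\end{proof}

We can now prove the main result. The modulus is chosen to have only small prime factors, so that $\Zq^\lambda$ acts faithfully on nearly linearly many points.

\begin{theorem}
Fix an integer $c\ge1$. Suppose a forward learner finds $UX_1U^\dagger$, whenever this operator is a Clifford, using at most $n^c$ queries and time $\tau(n)$. Let $\alpha=\lambda^{-(2c+2)}$, and let $q$ be the least product $2\cdot3\cdot5\cdots p$ of initial primes with $q\ge\lambda^{2c+3}$. Then, for large $\lambda$, LWE with parameters $(\lambda,q,\alpha)$ can be solved with probability at least $1/2$ in quantum time
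\[
\tau(n)+\poly(\lambda),\qquad n=\mathcal{O}(\lambda\log^4\lambda).
\]
In particular, if $\tau$ is polynomial, then GapSVP and SIVP can be approximated within $\widetilde{\mathcal{O}}(\lambda^{2c+3})$ in quantum polynomial time.
\label{thm:main}
\end{theorem}

\begin{proof}
Every prime factor of $q$ is $\mathcal{O}(\log\lambda)$, and $q$ is polynomial in $\lambda$. By the Chinese remainder theorem, $\mathcal{G}=\Zq^\lambda$ is a product of cyclic groups of these prime orders. Letting each factor rotate its own cycle realizes $\mathcal{G}$ as a permutation group on
\[
m=\lambda\sum_{p\mid q}p=\mathcal{O}(\lambda\log^2\lambda)
\]
points.

Take an instance $(A,b=As+e)$ with $M=\lceil3\lambda\log_2q\rceil$ rows. For $v\in\{0,\ldots,q-1\}$ let $\operatorname{rd}(v)=\lfloor4v/q\rfloor$, and apply this rounding to vectors entrywise. Define
\begin{equation}
f_0(z)=\operatorname{rd}(Az+b),\qquad f_1(z)=\operatorname{rd}(Az).
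\label{eq:lwe}
\end{equation}
We check that, with probability $1-o(1)$, these functions form an approximate hidden shift with $\sigma=s$.

For injectivity, suppose $f_i(z)=f_i(z')$. Then every entry of $A(z-z')$ lies at cyclic distance less than $q/4$ from zero. For a fixed nonzero difference, the entries are independent and uniform on a subgroup of some order $k\ge2$. At most $2\lceil k/4\rceil-1\le3k/4$ elements of that subgroup are this close to zero. A union bound shows that both functions are injective except with probability
\[
q^\lambda(3/4)^M\le(27/32)^{\lambda\log_2q}.
\]

For the shift property, let $B=\lceil\alpha q\log\lambda\rceil+1$. With probability $1-o(1)$, all entries of $e$ have magnitude at most $B$. Also with probability $1-o(1)$, no row of $A$ vanishes modulo a prime factor of $q$. In that case each entry of $A(z+s)$ is uniform in $\Zq$ when $z$ is uniform. The values
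\begin{align*}
f_1(z+s)&=\operatorname{rd}(A(z+s)),\\
f_0(z)&=\operatorname{rd}(A(z+s)+e)
\end{align*}
can differ only if some entry of $A(z+s)$ is within $B$ of one of the four rounding boundaries. The fraction of such $z$ is
\[
\epsilon=\mathcal{O}(MB/q)=\widetilde{\mathcal{O}}\big(\lambda^{-(2c+1)}\big).
\]

Apply Lemma~\ref{lem:shift}. It uses $n=\mathcal{O}(\lambda\log^4\lambda)$ qubits, so
\[
n^c\sqrt\epsilon=\widetilde{\mathcal{O}}(\lambda^{-1/2})=o(1).
\]
We therefore recover $s$ with probability $2/3-o(1)$.

A candidate secret can be tested against fresh samples, so repetition makes the failure probability exponentially small. Finally, $\alpha q\ge\lambda>2\sqrt\lambda$ for large $\lambda$, and Regev's theorem \cite{regev09} gives the last claim.
\end{proof}

\subsection{Discussion}

The hard unitaries are simple to describe. The gate $E_h$ is a layer of controlled-SWAP gates with one common control. It lies in the third level of the hierarchy. All that precedes it is an unknown gate on the target qubits, and that gate has no effect on the rows in eq.~(\ref{eq:rows}). The hardness survives two further promises.

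\begin{corollary}
Assume that, for each $c$, no quantum polynomial-time algorithm solves LWE with a uniform secret and the parameters of Theorem~\ref{thm:main} with non-negligible probability. Fix $\delta>0$. There is no polynomial-time forward learner for $UX_1U^\dagger$, even under both of the following promises.
\begin{enumerate}
\item $UPU^\dagger$ is a Clifford for every Pauli $P$ supported outside a known set of at most $n^\delta$ qubits, which does not contain qubit $1$.
\item $U$ has a circuit of size at most a suitable fixed polynomial in $n$.
\end{enumerate}
\label{cor:promise}
\end{corollary}

\begin{proof}
Add idle qubits to eq.~(\ref{eq:hard}) until the total is at least $r^{1/\delta}$. The first promise then follows from eq.~(\ref{eq:rows}). The learner's costs remain polynomial in $r$, so only the constant $c$ changes.

The assumption gives quantum-secure one-way functions, and hence pseudorandom unitaries \cite{mh}. Taking $W$ pseudorandom ensures the second promise. Replacing this $W$ by a Haar-random one changes the learner's success probability negligibly, on average over a uniform secret $s$. Otherwise one could distinguish the two cases by choosing $s$, running the learner, and checking its answer. This average success probability is all that the proof of Theorem~\ref{thm:main} needs for a uniform secret.
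\end{proof}

Lemma~\ref{lem:shift} applies to every permutation group. For example, let $\Gamma_0$ and $\Gamma_1$ be graphs without nontrivial automorphisms, and let $f_i(g)$ be the adjacency matrix of $\Gamma_i$ relabeled by $g$. If the graphs are isomorphic, this is a hidden shift with $\epsilon=0$. A polynomial-time forward learner would therefore also decide isomorphism of rigid graphs in quantum polynomial time.

It is instructive to see why the simulator cannot supply $U^\dagger$. It creates an output string first and computes its label afterwards. Running a query backwards on a new string would require erasing that string while keeping only its label. This is the index erasure problem of Aharonov and Ta-Shma \cite{ats}. The inverse of $U$ provides exactly the access that the labels do not.

This also explains why we leave part of $U$ unconstrained. Suppose a reduction implemented a fixed gate by a known circuit $\Xi$ and a program state, with
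\[
\Xi\ket{\psi}\ket{\pi}=U\ket{\psi}\otimes\ket{g}
\]
for all $\ket\psi$. One run on a dummy input would produce $\ket g$, and $\Xi^\dagger$ would then implement $U^\dagger$. This recycling of program states is familiar from quantum programming \cite{yrc}. Such a reduction could run Low's algorithm itself and would have no use for a forward learner. Our simulator avoids this because it imitates an average over $W$ and never fixes $W$.

\section{Learning The Closest Pauli To A Row}

The robust algorithm of ref.~\cite{sg} assumes that the whole of $U$ is close to a Clifford. With the inverse, it suffices that the row of interest be close to a Pauli. We now show that this weaker promise leads to a hard problem for forward learners.

The reason is a general one. For $f:\bits{r}\to\bits{}$, let $O_f\ket{c,y}=\ket{c+f(y),y}$ and
\begin{equation}
U=O_f\,(I\otimes W),\qquad UZ_1U^\dagger=Z\otimes(-1)^{f}.
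\label{eq:classical}
\end{equation}
Here $(-1)^f$ is the diagonal operator with entries $(-1)^{f(y)}$. Access to $U$ and $U^\dagger$ thus gives quantum membership queries to $f$. Forward access gives only classical random examples.

\begin{lemma}
Consider an algorithm making $T$ forward queries to the unitary in eq.~(\ref{eq:classical}), with $W$ Haar-random. Its average output can be reproduced to trace distance $\mathcal{O}(T^2/N)$ from $T$ classical examples $(y,f(y))$, with the strings $y$ independent and uniform. The additional time is $\poly(T,r)$.
\label{lem:examples}
\end{lemma}

\begin{proof}
Replace $W$ by $\Rec$. The final state is a sum over sequences $(x_i,y_i)_{i\le T}$ with distinct $y_i$, and the oracle contributes the common factor $[N(N-1)\cdots(N-T+1)]^{-1/2}$. Terms with different sets $S=\{y_1,\ldots,y_T\}$ have orthogonal databases. Since
\[
N(N-1)\cdots(N-T+1)=\binom NT\,T!,
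\]
the output is unchanged if we first draw a uniform $T$-element set $S$ and then answer queries with
\[
\ket{x}\ket{R}\longmapsto\frac{1}{\sqrt{T-|R|}}\sum_{y\in S\setminus\im R}\ket{y}\ket{R\cup\{(x,y)\}}.
\]

Given $S$, this map is efficient. Prepare a uniform superposition of indices up to $T-|R|$, compute the element $y$ of $S\setminus\im R$ with that index, erase the index using $y$ and $R$, and apply $\Ins$. The following gate $O_f$ acts only on strings in $S$, so it requires only the values of $f$ on $S$. The $T$ examples provide such a set and its values, unless two of their strings coincide. That event has probability at most $T^2/N$.
\end{proof}

Conversely, applying $U$ to $\ket{0,x}$ with uniform $x$ and measuring gives one uniform example. For this family, polynomially many forward queries and polynomially many classical examples are therefore interchangeable.

\begin{theorem}
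Fix $0<\epsilon<1/\sqrt2$, and suppose $D(UZ_1U^\dagger,P^B)\le\epsilon$ for an unknown label $B$.
\begin{enumerate}
\item The label can be found in polynomial time with $\mathcal{O}(1)$ queries to $U$ and $U^\dagger$.
\item It can be found with $\mathcal{O}(n)$ forward queries and exponential classical time.
\item A polynomial-time forward learner would give a quantum polynomial-time algorithm for LPN with noise rate $\epsilon^2/5$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $V=UZ_1U^\dagger$. The numbers $(\Tr[VP^{B'}]/d)^2$ sum to one over all labels $B'$. The one with $B'=B$ is at least $1-\epsilon^2>1/2$, so every other is at most $\epsilon^2$.

The first claim is Lemma 6 of ref.~\cite{sg} applied to $V$. For the second, use the same Twin runs to estimate the left side of eq.~(\ref{eq:corr}) for all $4^n$ labels. By Hoeffding's inequality and a union bound, $\mathcal{O}(n/(1-2\epsilon^2)^2)$ runs suffice for the largest estimate to identify $B$.

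For the third, let $\eta=\epsilon^2/5$ and $f(y)=s\cdot y+e(y)$, where the bits $e(y)$ are independent and equal $1$ with probability $\eta$. Let $\hat\eta$ be the fraction of them that equal $1$. For the unitary in eq.~(\ref{eq:classical}),
\[
D(V,Z\otimes Z^s)=\sqrt{1-(1-2\hat\eta)^2}\le2\sqrt{\hat\eta}.
\]
With probability $1-o(1)$ we have $\hat\eta\le\epsilon^2/4$, so the promise holds for every $W$ and the learner must find $s$ with probability at least $2/3$.

As long as their strings are distinct, $T$ uniform examples of this random $f$ are distributed as $T$ LPN samples. Lemma~\ref{lem:examples} therefore lets us run the learner from LPN samples alone, and we recover $s$ with probability $2/3-o(1)$.
\end{proof}

\section{Conclusion}

A row that is exactly a Pauli can be learned efficiently without the inverse. Under the LWE and LPN assumptions, this does not extend to a row that is a Clifford, or to a row that is merely close to a Pauli, although polynomially many forward queries suffice in both cases. Since a Clifford row belongs to every higher level, the lattice obstruction applies to row learning throughout the rest of the hierarchy.

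We have not settled whether every gate in an arbitrary fixed level can be learned in polynomial time from forward queries. Our results restrict what such an algorithm could look like. Under the assumption of Corollary~\ref{cor:promise}, it must fail if the promise is withdrawn on $n^\delta$ input qubits, whereas Low's method still recovers all the remaining rows. It would be interesting to know whether Clifford rows can be learned efficiently when only $\mathcal{O}(\log n)$ input qubits are unconstrained.

\end{document}
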